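# Sharp Convergence Orders for Discrete-time Approximations of Constrained Linear-Quadratic Control Problems under a Slater Condition

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We study time-invariant, finite-horizon, convex linear-quadratic problems with a positive definite control weight and polyhedral constraints on states and controls. Han, Camlibel, Pang and Heemels proved convergence of a time-stepping scheme, without a rate, under a dual condition that excludes state constraints on which the control acts. We replace that condition by a weaker one of Slater type, which admits state constraints of any order and linearly dependent constraints. The optimal control is then Lipschitz continuous, and the discrete controls converge with order 1/2 in $L^2$ and order 1/3 uniformly. A centered scheme has orders 1 and 2/3. None of these exponents can be increased over the class of problems considered, even under the original dual condition. For a suitably relaxed scheme, feasibility alone gives strong $L^2$ convergence. This convergence is uniform if the optimal value depends on the relaxation with a Hölder exponent above 1/2, and that threshold is sharp.**

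## I. INTRODUCTION

Constrained linear-quadratic (LQ) problems are usually solved by holding the control constant between sampling times and solving a quadratic program. Han, Camlibel, Pang and Heemels [10] proved that such a scheme converges uniformly to a Lipschitz optimal control for a class of problems with mixed polyhedral constraints; see [11] for a broader family of schemes. They need no independence of the constraints, but they impose a dual condition and give no rate. They leave open whether the dual condition can be weakened and whether pure state constraints can be treated.

The other results that we know rest on independence conditions. Hager [9] proved Lipschitz continuity of the control when the active control constraints and first-order state constraints are linearly independent. This was weakened to conditions of positive linear independence in [8], [16], and extended to state constraints of higher order, again with an independence condition, by Bonnans [1]. Under independence, the Euler scheme has uniform order one for mixed constraints [7]. For first-order state constraints it has order one in $L^2$ and uniform order 2/3 [6], improved to one under further hypotheses in [2]. These papers also cover problems outside the LQ class. Within that class, we show that the Slater condition alone gives Lipschitz controls and uniform convergence, and we determine the orders that survive without independence.

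Several ingredients come from earlier work. Implied state constraints and costates of bounded variation appear in Rockafellar [15]. Deriving Lipschitz continuity from a discretization, and passing from $L^2$ to uniform bounds by interpolation, are ideas of Dontchev and Hager [5], [6]. Square-root error bounds from a Slater point are familiar (see, e.g., [13]), as are slowly vanishing relaxations [14] and the link between multipliers and calmness [4]. Loss of Lipschitz stability under nonunique multipliers is known in conic programming [3]. The main new steps are Proposition 6.1, where Hoffman's bound [12] takes the place of independence, and the examples of Theorem 6.3.

## II. THE LQ PROBLEM

For $u\in L^2(0,T;\mathbb R^m)$, let $x^u$ solve $\dot x=Ax+Bu$, $x(0)=\xi$. Put $\ell(x,u)=\frac12x^TPx+x^TQu+\frac12u^TRu$, and let $\mathbf 1$ be the vector of ones. The problem of interest is the case $r=0$ of the following.

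*Problem 2.1:* $(\mathrm P_r)$: Given $r\ge0$,
$$
\begin{aligned}
&\text{minimize } V(u)=\tfrac12x^u(T)^TSx^u(T)+\int_0^T\ell(x^u,u)\,dt\\
&\text{subject to } Cx^u+Du+f+r\mathbf 1\ge0\ \text{ a.e.}
\end{aligned}
$$

We write $v(r)$ for the optimal value and $\omega(r)=v(0)-v(r)$.

### A. Assumptions

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(0,T)$ norm, and $z^-$ for $\max(0,-z)$. The letter $c$ denotes positive constants that may change from line to line. They depend on the data and the hypotheses, but not on $r$ or the step size. The same applies to $O(\cdot)$.

Let the rows of $E$ be the vertices of the possibly empty polytope $\{e\ge0\mid D^Te=0,\ \mathbf 1^Te=1\}$, and put $G=EC$, $g=Ef$. Every control feasible for $(\mathrm P_r)$ satisfies the *implied state constraints*
$$Gx^u(t)+g+r\mathbf 1\ge0\qquad(0\le t\le T).$$
Call a row $G_k$ *passive* if $G_kA^jB=0$ for all $j\ge0$. In that case $G_kx^u(t)+g_k$ does not depend on $u$.

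The assumptions of [10] are:

**(A)** $S$ and $\begin{bmatrix}P&Q\\Q^T&R\end{bmatrix}$ are symmetric positive semidefinite, and $R$ is positive definite;

**(B)** $(\mathrm P_0)$ has a continuous feasible control;

**(C)** every row of $G$ is passive.

We keep (A) and replace the other two by one of the following:

**(F)** $(\mathrm P_0)$ has a feasible control in $L^2$;

**(S)** $(\mathrm P_0)$ has a feasible control $\bar u\in L^2$ with $G_kx^{\bar u}(t)+g_k>0$ for all $t\in[0,T]$ and all nonpassive rows $G_k$.

Conditions (B) and (C) together imply (S), and (S) implies (F). Condition (S) allows $D=0$, mixed equality constraints, and any order or dependence of the state constraints. **Conditions (A) and (F) are in force throughout.**

The paper has three main results: (a) convergence of a relaxed scheme without a constraint qualification (Theorem 6.1); (b) Lipschitz regularity and convergence orders for the unrelaxed schemes under (S) (Theorem 6.2); and (c) sharpness of these orders already under (A)–(C) (Theorem 6.3).

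## III. OPTIMALITY CONDITIONS

### A. A polyhedral estimate

Hoffman's theorem [12] gives, for each matrix $M$, a constant $c_M$ such that every vector $d$ lies within $c_M|(Md)^-|$ of the cone $\{d_0\mid Md_0\ge0\}$.

*Lemma 3.1:* If $Md\ge-\delta\mathbf 1$ and $|Rd+M^T\eta|\le\delta$ for some $\eta\ge0$, then $|d|\le c\delta$, where $c$ depends only on $M$ and $R$.

**Proof.** Choose $d_0$ with $Md_0\ge0$ and $|d-d_0|\le c\delta$. Then
$$d_0^TRd_0=d_0^T(Rd+M^T\eta)-\eta^TMd_0+d_0^TR(d_0-d)\le c\delta|d_0|,$$
so $|d_0|\le c\delta$. ∎

### B. Growth of the cost and multipliers

Let $V^\circ$ be $V$ with $\xi=0$, and let $w=u+R^{-1}Q^Tx$. By (A), $2\ell(x,u)\ge w^TRw$. Since $\dot x=(A-BR^{-1}Q^T)x+Bw$, there is $\gamma>0$ with $V^\circ(u)\ge\gamma\|u\|_2^2$. Hence each $(\mathrm P_r)$ has a unique solution. We denote the solution of $(\mathrm P_0)$ by $u^*$ and its state by $x^*$.

The function $\omega$ is concave and nondecreasing. Weak compactness and lower semicontinuity give $\omega(r)\to0$ as $r\downarrow0$, and concavity gives $\omega(ar)\le a\omega(r)$ for $a\ge1$. If $w$ is feasible for $(\mathrm P_r)$, so is $(w+u^*)/2$. Evaluating $V$ there yields
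$$\gamma\|w-u^*\|_2^2\le2\big(V(w)-v(0)\big)+4\omega(r).\tag{1}$$

*Definition 3.1:* A *weak solution* $(u,\lambda,\mu,\nu)$ consists of a control $u$ feasible for $(\mathrm P_0)$, a function $\lambda$ of bounded variation, an integrable function $\mu\ge0$, and a finite vector measure $\nu\ge0$ on $[0,T]$. With $x=x^u$, they must satisfy, almost everywhere,
$$
\begin{aligned}
&\lambda(t)=Sx(T)+\int_t^T\big(A^T\lambda+Px+Qu-C^T\mu\big)\,d\tau-G^T\nu((t,T]),\\
&Ru+Q^Tx+B^T\lambda=D^T\mu,\qquad \mu^T(Cx+Du+f)=0,
\end{aligned}\tag{2}
$$
together with $\int(Gx+g)^Td\nu=0$.

For $\nu=0$, this is the differential affine variational inequality of [10].

*Proposition 3.1:* If $(u,\lambda,\mu,\nu)$ is a weak solution, then for every $w\in L^2$,
$$V(w)-V(u)=V^\circ(w-u)+\int_0^T\mu^T(Cx^w+Dw+f)\,dt+\int(Gx^w+g)^Td\nu.\tag{3}$$
In particular, $u=u^*$ and $\omega(r)\le cr$.

**Proof.** Put $e=x^w-x$. Multiply the first line of (2) by $\dot e=Ae+B(w-u)$ and integrate. Fubini's theorem gives
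$$\int\lambda^TB(w-u)\,dt=x(T)^TSe(T)+\int(Px+Qu-C^T\mu)^Te\,dt-\int(Ge)^Td\nu.$$
With the second line of (2), it follows that
$$V'(u)(w-u)=\int\mu^T\big(Ce+D(w-u)\big)\,dt+\int(Ge)^Td\nu.$$
Complementarity now gives (3). If $w$ is feasible for $(\mathrm P_r)$, the two integrals in (3) are at least $-cr$. ∎

## IV. TIME-STEPPING SCHEMES

Let $h=T/N$, $t_i=ih$ and $I_i=(t_{i-1},t_i]$. A *step control* $w$ takes a constant value $w_i$ on each $I_i$. Its nodal states $x_i=x^w(t_i)$ obey
$$x_i=A_hx_{i-1}+hB_hw_i,\qquad A_h=e^{Ah},\quad B_h=\frac1h\int_0^he^{A\tau}B\,d\tau=B+O(h).$$
Fix $\theta\in\{1,\frac12\}$ and put
$$y_i=\theta x_i+(1-\theta)x_{i-1},\qquad z_i=\theta x_{i-1}+(1-\theta)x_i,$$
$$s_i(w)=Cy_i+Dw_i+f,\qquad\sigma_i(w)=Gx_i+g.$$

*Problem 4.1:* $(\mathrm{QP}_{h,r})$: Over all step controls,
$$
\begin{aligned}
&\text{minimize } V_h(w)=\tfrac12x_N^TSx_N+h\sum_{i=1}^N\ell(z_i,w_i)\\
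&\text{subject to } s_i(w)+r\mathbf 1\ge0,\quad\sigma_i(w)+r\mathbf 1\ge0\quad(1\le i\le N).
\end{aligned}
$$

We have $Es_i=\theta\sigma_i+(1-\theta)\sigma_{i-1}$, and $\sigma_0\ge0$ by (F). For $\theta=1$ the constraints on $\sigma_i$ are therefore redundant. The scheme of [10] is the case $\theta=1$, $r=\rho_h$, where $\rho_h$ is the least $r\ge0$ for which the program is feasible. We call $\theta=\frac12$ the *centered* scheme, and set
$$\varepsilon=h\quad\text{if }\theta=1,\qquad\varepsilon=h^2\quad\text{if }\theta=\tfrac12.$$

Let $\Pi u$ be the step control formed by the averages of $u$ on the intervals $I_i$. Put
$$\psi_h(u)=h(1+\|u\|_2)+\max_i\int_{I_i}|u|\,dt.$$
Then $\psi_h(u)\le ch^{1/2}(1+\|u\|_2)$ and $\psi_h(u)\le ch(1+\|u\|_\infty)$.

*Lemma 4.1:* The following statements hold.

(a) Every step control satisfies $|V_h(w)-V(w)|\le ch(|\xi|^2+\|w\|_2^2)$. If $w$ is feasible for $(\mathrm{QP}_{h,r})$, it is feasible for $(\mathrm P_{r+c\psi_h(w)})$.

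(b) If $u$ is feasible for $(\mathrm P_r)$, then $\Pi u$ is feasible for $(\mathrm{QP}_{h,r+c\psi_h(u)})$. Moreover,
$$V_h(\Pi u)\le V(u)+ch(1+\|u\|_2^2),\qquad\max_i|x^{\Pi u}(t_i)-x^u(t_i)|\le ch\|u\|_2.$$

(c) If $u^*$ is Lipschitz, then $\Pi u^*$ is feasible for $(\mathrm{QP}_{h,c\varepsilon})$ and $V_h(\Pi u^*)\le v(0)+c\varepsilon$.

**Proof.** Part (a) follows because $x^w$ oscillates by at most $ch(|\xi|+\|w\|_2+|w_i|)$ on $I_i$.

For (b), note that $u-\Pi u$ has zero mean on each $I_i$. Variation of constants therefore bounds the nodal error by $ch\|u-\Pi u\|_1$. Let $\bar x_i$ be the average of $x^u$ on $I_i$. The points $y_i,z_i$ generated by $\Pi u$ satisfy
$$|y_i-\bar x_i|+|z_i-\bar x_i|\le c\Big(h(1+\|u\|_2)+\int_{I_i}|u|\,dt\Big).$$
Averaging the constraint over $I_i$ gives the feasibility claim. Jensen's inequality gives $h\,\ell(\bar x_i,(\Pi u)_i)\le\int_{I_i}\ell(x^u,u)\,dt$. By the Cauchy–Schwarz inequality, replacing $\bar x_i$ by $z_i$ changes the sum over $i$ by at most $ch(1+\|u\|_2^2)$.

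For $\theta=1$, part (c) follows from (b). For $\theta=\frac12$, the nodal error is $O(h^2)$ because $\|u^*-\Pi u^*\|_1=O(h)$. Since $\dot x^*$ is Lipschitz, the trapezoidal rule gives $y_i=z_i=\bar x_i+O(h^2)$, and the same argument applies. ∎

From now on $h$ is small, independently of $r$. By (a) with $\xi=0$, the function $V_h$ is uniformly strongly convex, and $V_h(w)\ge\|w\|_2-c$. A feasible program $(\mathrm{QP}_{h,r})$ thus has a unique solution $u_h$. We denote its values by $u_i$, its state by $x_h=x^{u_h}$, and its cost by $v_h$.

## V. MULTIPLIERS OF THE QUADRATIC PROGRAM

### A. Reduced multipliers

For nonnegative vectors $\mu_i,\nu_i$, define the affine function
$$\Phi(w)=\sum_{i=1}^N\Big[h\mu_i^T\big(s_i(w)+r\mathbf 1\big)+\nu_i^T\big(\sigma_i(w)+r\mathbf 1\big)\Big],$$
and put $\|\nu\|=\sum_i|\nu_i|$. Call $(\mu,\nu)$ *reduced* if every $\nu_i$ vanishes on the passive rows and no $\operatorname{supp}\mu_i$ contains the support of a row of $E$.

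*Lemma 5.1:* Every nonnegative pair can be replaced by a reduced one so that $\Phi$ decreases by a nonnegative constant. Reduced pairs satisfy $|\mu_i|\le c|D^T\mu_i|$.

**Proof.** Suppose that the $k$th row $e^T$ of $E$ is supported in $\operatorname{supp}\mu_i$. Subtract from $\mu_i$ the largest multiple $\tau e$ that keeps it nonnegative. Add $h\tau\theta$ to the $k$th entry of $\nu_i$ and $h\tau(1-\theta)$ to that of $\nu_{i-1}$, temporarily allowing a term with $i=0$. This leaves $\Phi$ unchanged and shrinks $\operatorname{supp}\mu_i$, so the process terminates. Then delete $\nu_0$ and the passive entries. By (F), these multiply nonnegative constants.

If an index set $J$ contains the support of no row of $E$, then $D^T\mu\ne0$ for every nonzero $\mu\ge0$ supported in $J$. Compactness and the finiteness of the family of such sets give the last claim. ∎

The KKT conditions provide multipliers with $\nabla V_h(u_h)=\nabla\Phi$ and $\Phi(u_h)=0$. Reduction preserves both properties, because $\Phi(u_h)$ remains nonnegative. We always use reduced multipliers. By convexity,
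$$V_h(w)-v_h\ge\Phi(w)\quad\text{for all step controls }w.\tag{4}$$
The gradient condition reads
$$Ru_i+Q^Tz_i+B_h^T\lambda_i=D^T\mu_i,\tag{5}$$
where
$$\lambda_i=A_h^T\lambda_{i+1}-G^T\nu_i+hF_i\quad(i<N),\qquad\lambda_N=Sx_N-G^T\nu_N+hF_N,\tag{6}$$
$$F_i=(1-\theta)(Pz_i+Qu_i)+\theta(Pz_{i+1}+Qu_{i+1})-C^T\big(\theta\mu_i+(1-\theta)\mu_{i+1}\big).$$
Terms with index $N+1$ are omitted.

### B. The minimal residual

Under (S), Lemma 4.1(b) yields $a>0$ such that, for $r=0$, small $h$ and every reduced pair,
$$\Phi(\Pi\bar u)\ge a\|\nu\|-ch^{1/2}\max_i|\mu_i|.\tag{7}$$

*Proposition 5.1:* Under (S), $(\mathrm{QP}_{h,0})$ is feasible for all small $h$. In particular, $\rho_h=0$.

**Proof.** Otherwise, Farkas' lemma and Lemma 5.1 give a reduced pair for which $\Phi$ is a negative constant. Then (5) and (6) hold with $P,Q,R,S$ replaced by zero. Hence $|\mu_i|\le c|\lambda_i|$, and the discrete Gronwall inequality in (6) gives $\max_i|\mu_i|\le c\|\nu\|$. For small $h$, (7) gives $\Phi(\Pi\bar u)\ge0$, a contradiction. ∎

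## VI. CONVERGENCE

### A. Bounds for the discrete solutions

The first bound requires no constraint qualification.

*Proposition 6.1:* Let $(\mathrm{QP}_{h,r})$ be feasible, and put $\Lambda=1+\|u_h\|_2+\|\nu\|$. Then, for all $i$,
$$|x_i|+|u_i|+|\lambda_i|+|\mu_i|\le c\Lambda,\qquad|u_{i+1}-u_i|\le c\Lambda h.$$

**Proof.** Clearly $|x_i|\le c\Lambda$. By (5) and Lemma 5.1, $|\mu_i|\le c(\Lambda+|u_i|+|\lambda_i|)$. Insert this in (6). Since $h\sum_i|u_i|\le c\Lambda$, Gronwall's inequality gives $|\lambda_i|\le c\Lambda$.

Fix $1\le i<N$, and put
$$d=u_{i+1}-u_i,\qquad\delta=h(\Lambda+|u_i|+|u_{i+1}|).$$
The differences $x_i-x_{i-1}$, $y_{i+1}-y_i$ and $z_{i+1}-z_i$ are $O(\delta)$. By (6), $\lambda_{i+1}-\lambda_i=G^T\nu_i+O(\delta)$. Also $(B_h-B)^TG^T\nu_i=O(\delta)$. Subtracting consecutive equations (5), we obtain
$$Rd+(GB)^T\nu_i+D^T\mu_i-D^T\mu_{i+1}=O(\delta).\tag{8}$$

A constraint that is active at one of the indices $i,i+1$ is satisfied at the other. Hence
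$$D_jd\ge-c\delta\quad(j\in\operatorname{supp}\mu_i),\qquad-D_jd\ge-c\delta\quad(j\in\operatorname{supp}\mu_{i+1}).$$
If $k\in\operatorname{supp}\nu_i$, the $k$th state constraint is active at $t_i$ and satisfied at both neighboring nodes. Therefore
$$0\le G_k(x_{i+1}-2x_i+x_{i-1})=G_k\big[(A_h-I)(x_i-x_{i-1})+hB_hd\big]=hG_kBd+O(h\delta),$$
and $G_kBd\ge-c\delta$.

Let $M$ consist of these rows $D_j$, $-D_j$ and $G_kB$. Then $Md\ge-c\delta\mathbf 1$, and (8) states that $Rd+M^T\eta=O(\delta)$ for some $\eta\ge0$. Only finitely many matrices $M$ can occur, so Lemma 3.1 gives
$$|u_{i+1}-u_i|\le ch(\Lambda+|u_i|+|u_{i+1}|).$$
At least one $u_i$ has norm at most $T^{-1/2}\|u_h\|_2$. Gronwall's inequality in both directions from that index gives $\max_i|u_i|\le c\Lambda$. The remaining bounds follow. ∎

*Lemma 6.1:* If $|e(t)-e(t')|\le L(|t-t'|+\delta)$ on $[0,T]$, then
$$\|e\|_\infty\le c\big(L\delta+\|e\|_2+(L\|e\|_2^2)^{1/3}\big).$$

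**Proof.** Averaging over an interval of length $\tau\le T$ containing $t$ gives $|e(t)|\le L(\tau+\delta)+\tau^{-1/2}\|e\|_2$. Take $\tau=\min\{T,(\|e\|_2/L)^{2/3}\}$. ∎

Let $\lambda_h,\mu_h$ be the step functions with values $\lambda_i,\mu_i$, and let $\nu_h$ be the measure with mass $\nu_i$ at $t_i$.

*Proposition 6.2:* Suppose that, along a sequence $(h,r)\to0$, $\Lambda$ is bounded and $u_h\to u^*$ uniformly. Then along a subsequence, $\lambda_h\to\lambda$ pointwise, $\mu_h\to\mu$ weakly\* in $L^\infty$, and $\nu_h\to\nu$ weakly\*, where $(u^*,\lambda,\mu,\nu)$ is a weak solution. Under (C), $\nu=0$, $\lambda$ is Lipschitz, and $\lambda_h\to\lambda$ uniformly.

**Proof.** By (6) and Proposition 6.1, $|\lambda_{i+1}-\lambda_i|\le c(h+|\nu_i|)$. Helly's theorem and weak\* compactness give the limits. Summing (6) yields
$$\lambda_h(t)=Sx^*(T)+\int_t^T\big(A^T\lambda_h+Px^*+Qu^*-C^T\mu_h\big)\,d\tau-G^T\nu_h([t,T])+o(1).$$
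This passes to the limit whenever $\nu(\{t\})=0$. Equation (5) passes to the limit as well. So does $\Phi(u_h)=0$, because the slacks converge uniformly, and this gives complementarity. Under (C) all $\nu_i$ vanish, and the increment bound gives the last claim. ∎

### B. The convergence theorems

*1) The relaxed scheme:* The first theorem uses only feasibility and the behavior of $\omega$.

*Theorem 6.1:* Let (A) and (F) hold, and let $\theta=1$.

(a) There is $\kappa\ge1$ such that, for small $h$ and $\kappa h^{1/2}\le r\le1$, the program $(\mathrm{QP}_{h,r})$ is feasible and
$$|v_h-v(0)|+\|u_h-u^*\|_2^2\le c\,(\omega(r)+r).$$
In particular, $u_h\to u^*$ in $L^2$ as $r\to0$.

(b) Suppose that $\omega(r)\le cr^\alpha$ on $[0,1]$ for some $\alpha\in(\frac12,1]$. Then $u^*$ is Hölder continuous with exponent $(2\alpha-1)/(2-\alpha)$. There is $\kappa'\ge1$ such that, for small $h$ and $\kappa'h\le r\le1$, the program is feasible and
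$$|v_h-v(0)|+\|u_h-u^*\|_2^2\le cr^\alpha,\qquad\|u_h-u^*\|_\infty\le cr^{(2\alpha-1)/3}.$$

(c) A weak solution exists if and only if $\omega(r)\le cr$. In that case $u^*$ is Lipschitz, and $\mu$ can be chosen bounded.

**Proof.** Suppose that $h\le r\le1$ and that $\Pi u^*$ is feasible for $(\mathrm{QP}_{h,r/2})$. By (4) and Lemma 4.1(b),
$$v_h+\tfrac r2\|\nu\|\le V_h(\Pi u^*)\le v(0)+ch.$$
Thus $\|u_h\|_2\le c$. By Lemma 4.1(a), $u_h$ is feasible for $(\mathrm P_{r'})$ with $r'=r+c\psi_h(u_h)$, and $v_h\ge v(0)-\omega(r')-ch$. Together with (1), this gives
$$|v_h-v(0)|+\|u_h-u^*\|_2^2+r\Lambda\le c\,(\omega(r')+r).\tag{9}$$

For (a), both $\psi_h(u^*)$ and $\psi_h(u_h)$ are $O(h^{1/2})$. If $\kappa$ is large, (9) therefore applies with $r'\le cr$.

For (b), put $\beta=(2\alpha-1)/3$, and note that $\beta\le\alpha/2$. For each $r\in(0,1]$, choose a small $h\le(r/\kappa)^2$. Let $p_r$ be the continuous piecewise linear interpolant of the corresponding values $u_i$, with $u_0=u_1$. By (9) and Proposition 6.1,
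$$\operatorname{Lip}(p_r)\le cr^{\alpha-1},\qquad\|p_r-u^*\|_2^2\le cr^\alpha.$$
Lemma 6.1 gives $\|p_r-p_{r/2}\|_\infty\le cr^\beta$. Summing over $r,r/2,r/4,\dots$ shows that $u^*$ has a continuous representative with $\|p_r-u^*\|_\infty\le cr^\beta$. Hence
$$|u^*(t)-u^*(t')|\le c\big(r^\beta+r^{\alpha-1}|t-t'|\big).$$
The choice $r=(|t-t'|/T)^{3/(2-\alpha)}$ gives the stated Hölder exponent.

Since $u^*$ is now bounded, $\psi_h(u^*)\le ch$. Thus (9) holds for $r\ge\kappa'h$ when $\kappa'$ is large. Put $K=1+\|u_h\|_\infty$. Then $r'\le cKr$, so
$$|v_h-v(0)|+\|u_h-p_r\|_2^2\le cKr^\alpha,\qquad\Lambda\le cKr^{\alpha-1}.$$
Apply Lemma 6.1 to $u_h-p_r$ with $L=cKr^{\alpha-1}$ and $\delta=h$. As $hr^{\alpha-1}\le h^\alpha$, we obtain
$$\|u_h-u^*\|_\infty\le c\big(Kh^\alpha+K^{2/3}r^\beta\big).$$
For small $h$, this implies $K\le c+K/2+cK^{2/3}$. Hence $K\le c$, and (b) follows.

For (c), necessity is Proposition 3.1. Conversely, take $\alpha=1$ and $r=\kappa'h$ in (b). Then $u^*$ is Lipschitz, $\Lambda\le c$, and $u_h\to u^*$ uniformly. Proposition 6.2 completes the proof. ∎

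*2) The unrelaxed schemes:* The next theorem is the main result. By Proposition 5.1, its case $\theta=1$ concerns exactly the scheme of [10].

*Theorem 6.2:* Let (A) and (S) hold, and let $\theta\in\{1,\frac12\}$. Then $u^*$ is Lipschitz on $[0,T]$. For all small $h$, the program $(\mathrm{QP}_{h,0})$ is feasible, its solution satisfies $|u_{i+1}-u_i|\le ch$, and
$$
\begin{aligned}
|v_h-v(0)|&\le c\varepsilon,\\
\|x_h-x^*\|_\infty+\|u_h-u^*\|_2&\le c\varepsilon^{1/2},\\
\|u_h-u^*\|_\infty&\le c\varepsilon^{1/3}.
\end{aligned}
$$
The reduced multipliers converge along subsequences to a weak solution, as in Proposition 6.2.

**Proof.** Feasibility is Proposition 5.1. By (4), (7) and Proposition 6.1,
$$\|u_h\|_2-c+a\|\nu\|\le v_h+a\|\nu\|\le V_h(\Pi\bar u)+ch^{1/2}\Lambda\le c+ch^{1/2}\Lambda.$$
Thus $\Lambda\le c$ for small $h$. The discrete controls and multipliers are bounded, and $|u_{i+1}-u_i|\le ch$.

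Let $u$ be feasible for $(\mathrm P_r)$. By (4), Lemma 4.1(b) and the multiplier bounds,
$$V(u)+ch(1+\|u\|_2^2)\ge v_h-c\,(r+\psi_h(u)).$$
Lemma 4.1(a) gives $v_h\ge v(0)-\omega(ch)-ch$. Letting $h\to0$, we find $\omega(r)\le cr$. By Theorem 6.1(c), $u^*$ is Lipschitz and there is a weak solution with bounded $\mu$. Now (4) and Lemma 4.1(c) give
$$v_h\le v(0)+c\varepsilon.\tag{10}$$

We next construct a control $w$ with
$$
\begin{gathered}
\|w-u_h\|_\infty\le ch,\qquad V(w)\le v_h+c\varepsilon,\\
\|(Cx^w+Dw+f)^-\|_1+\|(Gx^w+g)^-\|_\infty\le c\varepsilon.
\end{gathered}\tag{11}
$$
For $\theta=1$, take $w=u_h$ and use Lemma 4.1(a).

For $\theta=\frac12$, let $\bar t_i$ be the midpoint of $I_i$. Let $w$ interpolate the points $(\bar t_i,u_i)$ linearly and be constant on the two outer half-intervals. Then $w$ is Lipschitz uniformly in $h$. The difference $w-u_h$ is $O(h)$, has zero mean on each $[\bar t_i,\bar t_{i+1}]$, and vanishes on the outer half-intervals. Its primitive is therefore $O(h^2)$, and $\|x^w-x_h\|_\infty\le ch^2$. Since $\ddot x^w$ is bounded, $x^w(\bar t_i)=y_i+O(h^2)$.

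The function $Cx^w+Dw+f$ is thus at least $-ch^2\mathbf 1$ at the midpoints, and it has a bounded second derivative between consecutive midpoints. So it is at least $-ch^2\mathbf 1$ on $[\bar t_1,\bar t_N]$, and at least $-ch\mathbf 1$ on the outer half-intervals. The same argument at the nodes gives $Gx^w+g\ge-ch^2\mathbf 1$ on $[0,T]$. Finally, the trapezoidal rule between midpoints, together with a Lipschitz bound on the outer half-intervals, gives
$$\int_0^T\ell(x^w,w)\,dt=h\sum_i\ell(x^w(\bar t_i),u_i)+O(h^2).$$
Hence $V(w)=v_h+O(h^2)$, which proves (11).

Inserting $w$ in (3) yields
$$\gamma\|w-u^*\|_2^2\le v_h-v(0)+c\varepsilon.$$
With (10) and $h\le\varepsilon^{1/2}$, this proves the value and $L^2$ estimates, and hence the state estimate. Lemma 6.1 applied to $u_h-u^*$ gives the uniform estimate. Proposition 6.2 gives the last assertion. ∎

The piecewise linear interpolants of $x_i$ and $u_i$, with $u_0=u_1$, differ from $x_h$ and $u_h$ by $O(h)$. They therefore satisfy the same error bounds. Under (B) and (C), we also recover the Lipschitz costate of [10].

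### C. Sharpness

*Theorem 6.3:* Fix $\theta\in\{1,\frac12\}$ and an integer $k\ge1$. There are two problems satisfying (A)–(C) whose solutions of $(\mathrm{QP}_{h,0})$ have the following properties for all small $h$. In the first,
$$\|u_h-u^*\|_\infty\ge c^{-1}\varepsilon^{\frac{k+1}{3k+2}},\qquad\|u_h-u^*\|_2\ge c^{-1}\varepsilon^{\frac32\cdot\frac{k+1}{3k+2}}.$$
In the second,
$$\|x_h-x^*\|_\infty\ge c^{-1}\varepsilon^{\frac{k+2}{2k+2}}.$$
Consequently, none of the exponents for the state and the control in Theorem 6.2 can be increased.

**Proof.** *The problems.* Take $T=2$, $S=0$ and $j=1/\theta$. The controls are five scalars $a,b,p,q,w$. The states $\chi_l=t^l$, $0\le l\le k+1$, are generated by $\dot\chi_0=0$ and $\dot\chi_l=l\chi_{l-1}$. The remaining states start at zero and obey
$$\dot\eta_1=\eta_2+q-\chi_j,\quad\dot\eta_l=\eta_{l+1}\ \ (2\le l\le k+1),\quad\dot\eta_{k+2}=b,\quad\dot\zeta=p-a.$$
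The running cost is given by
$$2\ell=(a+\chi_1)^2+b^2+(p+\chi_{k+1})^2+q^2+(w+\chi_1-\chi_0)^2.$$
The first problem has the constraints
$$a\ge0,\qquad p\ge|b|,\qquad q=\chi_j,\qquad w\ge|\eta_1|,\qquad w\ge\zeta.$$
The second problem omits $w\ge\zeta$.

Condition (A) holds with $R=I$. The only row of $E$ combines the two inequalities that express $q=\chi_j$. Hence $G=0$ and (C) holds. The control
$$a=b=p=0,\qquad q=t^j,\qquad w=\max(1-t,0)$$
is continuous and feasible, with $\eta_1=\zeta=0$. It minimizes each term of $\ell$ pointwise. So it is $u^*$, and (B) holds.

*The discrete problems.* Here $q_i=\theta t_i^j+(1-\theta)t_{i-1}^j$ is prescribed. Therefore
$$\eta_1(t_i)=c_\theta\varepsilon t_i+\int_0^{t_i}\frac{(t_i-\tau)^{k+1}}{(k+1)!}\,b(\tau)\,d\tau,\qquad c_1=\tfrac12,\quad c_{1/2}=\tfrac16.\tag{12}$$
Write $[t^l]_i=\theta t_{i-1}^l+(1-\theta)t_i^l$. On the feasible set, $V_h$ differs by a constant from
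$$J=h\sum_i\Big(\tfrac12(a_i^2+b_i^2+p_i^2)+[t]_ia_i+[t^{k+1}]_ip_i+\varphi_i(w_i)\Big),$$
where
$$\varphi_i(w)=\tfrac12(w+[t]_i-1)^2-\tfrac12\max([t]_i-1,0)^2.$$
All terms of $J$ are nonnegative there.

Put $\Delta=\varepsilon^{1/(3k+2)}$ in the first problem and $\Delta=\varepsilon^{1/(2k+2)}$ in the second. Let $\delta=(\varepsilon\Delta^{-k})^{1/2}$. In both problems, $\varepsilon\le\Delta^{2k+2}$ and $h/\Delta\to0$. In the first, $\delta=\Delta^{k+1}$, $\delta^3=\varepsilon\Delta$ and $h/\delta\to0$.

*An upper bound for $J$.* A polynomial of degree at most $k+1$ with zero integral over $k+2$ disjoint intervals vanishes. Hence there is a function $b^0$ on $[0,1]$, constant on $k+2$ equal subintervals, with
$$\int_0^1\tau^kb^0\,d\tau=(-1)^{k+1}k!\,c_\theta,\qquad\int_0^1\tau^lb^0\,d\tau=0\quad(0\le l\le k+1,\ l\ne k).$$
Extend it by zero. Choose a multiple $\Delta'\in[\Delta,2\Delta]$ of $(k+2)h$, and set
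$$b(\tau)=\varepsilon(\Delta')^{-k-1}b^0(\tau/\Delta'),\qquad p=|b|.$$
Then $\int p=O(\delta^2)$. By (12), $\eta_1(t_i)=0$ for $t_i\ge\Delta'$.

In the second problem take $a=0$. In the first, choose a multiple $\delta'\in[\delta,2\delta]$ of $h$. Let $a$ be constant on $[0,\delta']$ and zero elsewhere, with $\int a=\int p$.

Finally, take $w_i=\max(1-[t]_i,0)$, so that $\varphi_i(w_i)=0$. For small $h$, this control is feasible. Indeed, $w_i\ge\frac12$ for $t_i\le\frac12$, while $\eta_1$ and, in the first problem, $\zeta$ tend uniformly to zero and vanish at the nodes in $[\frac14,2]$. The terms of $J$ in $b$ and $p$ are $O(\varepsilon\Delta+\varepsilon^2\Delta^{-2k-1})$. The terms in $a$, present only in the first problem, are $O(\delta^3)$. Thus the optimal discrete control satisfies
$$J\le c\varepsilon\Delta.$$

*Lower bounds.* Consider now the optimal discrete control. On $I_i$ with $i\ge2$, we have $\tau\le2t_{i-1}$. On $I_1$, we have $\int_{I_1}\tau(a+p)\,d\tau\le c(h^3+J)$, and $h^3\le\varepsilon\Delta$. Also $\varphi_i(w_i)\ge w_i/2$ for $i\in\mathcal I=\{i\mid t_{i-1}\ge\frac32\}$. Hence
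$$\int_0^2(\tau a+\tau^{k+1}p)\,d\tau+h\sum_{i\in\mathcal I}w_i\le c\varepsilon\Delta.\tag{13}$$
Define the polynomial
$$\pi(t)=c_\theta\varepsilon t+\int_0^2\frac{(t-\tau)^{k+1}}{(k+1)!}\,b(\tau)\,d\tau.$$
By (12) and (13), $\pi-\eta_1=O(\varepsilon\Delta)$ at the nodes in $[\frac32,2]$. The constraint on $w_i$ then gives
$$h\sum_{i\in\mathcal I}\big|\theta\pi(t_i)+(1-\theta)\pi(t_{i-1})\big|\le c\varepsilon\Delta.$$
On polynomials of degree at most $k+1$, the left side converges to the $L^1(\frac32,2)$ norm as $h\to0$, uniformly on bounded sets. So all coefficients of $\pi$ are $O(\varepsilon\Delta)$. The coefficient of $t$ is $c_\theta\varepsilon+\frac{(-1)^k}{k!}\int\tau^kb$. Therefore $\int\tau^kp\ge\varepsilon/c$. Hölder's inequality and (13) give
$$\int_0^2p\ \ge\ \frac{\big(\int\tau^kp\big)^{k+1}}{\big(\int\tau^{k+1}p\big)^k}\ \ge\ c^{-1}\delta^2.$$

In the second problem, optimality forces $a=0$. Thus $\zeta(2)\ge c^{-1}\delta^2=c^{-1}\varepsilon^{(k+2)/(2k+2)}$, whereas $\zeta=0$ along $x^*$.

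In the first problem, (13) and the constraint $w\ge\zeta$ give a node in $[\frac32,2]$ at which $\zeta\le c\delta^3$. Also $\int_{3/2}^2p\le c\delta^3$ by (13). Hence $\int_0^2a\ge\delta^2/c$. Again by (13), $\int_{L\delta}^2a\le c\delta^2/L$ for every $L>0$. For a sufficiently large fixed $L$, it follows that $\int_0^{L\delta}a\ge\delta^2/c$. Consequently,
$$\|a\|_\infty\ge\delta/c,\qquad\|a\|_2\ge\delta^{3/2}/c.$$
Since $a=0$ in $u^*$, these are the asserted bounds. Letting $k\to\infty$ proves the last statement. ∎

Two further examples show the limits of Theorems 6.1 and 6.2. Both satisfy (A) and (B).

*Example 6.1:* The threshold $\alpha>\frac12$ is sharp. Take $T=2$ and minimize $\frac12\int u^2$ subject to
$$\ddot x=u,\qquad x(0)=\tfrac12,\qquad\dot x(0)=-1,\qquad u\le1,\qquad x\ge0.$$
Since $x(1)=\int_0^1(1-t)(u-1)\,dt$, the optimal control equals 1 on $[0,1]$ and 0 afterwards. It is not a uniform limit of continuous controls.

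For $u$ feasible for $(\mathrm P_r)$, the function $e=1+r-u$ is nonnegative and satisfies $\int_0^1(1-t)e\,dt\le3r/2$. Integrating $u^2/2\ge\frac12-e$ over $[0,1-\sqrt r]$ gives $\omega(r)\le2\sqrt r$ for $r\le1$.

*Example 6.2:* Without (S), the scheme of [10] can converge to a wrong limit even when a weak solution exists. Minimize $\frac12\int(u_1^2+u_2^2)$ subject to
$$\dot x_1=u_1-x_2,\qquad\dot x_2=u_2,\qquad\xi=(0,1),\qquad u_1=x_2,\qquad x_1=0.$$
Here $v(0)=\frac12\tanh T$. The constraint $x_1=0$ is redundant for $r=0$, and (C) holds without it. Restoring it can only raise $v(r)$, so $\omega(r)\le cr$ and a weak solution exists.

For $\theta=1$ and $r=0$, however, $x_1$ changes by $h^2u_2/2$ over each step. The only feasible step control is therefore $(u_1,u_2)=(1,0)$. Thus $\rho_h=0$ and $v_h=T/2$ for every $h$. The relaxation of Theorem 6.1(b) restores uniform convergence.

## VII. CONCLUDING REMARKS

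Under (A) and the Slater condition (S), the optimal control is Lipschitz and the scheme of [10] converges uniformly, whatever the order or dependence of the constraints. This settles, under (S), the convergence question for pure state constraints raised there. The costate is in general only shown to have bounded variation. Over this class, the uniform order is exactly 1/3 for the original scheme and 2/3 for the centered one.

Condition (S) requires the nonpassive state constraints to be inactive at the initial state. Other initial states are covered by Theorem 6.1, with a relaxed scheme and a rate that depends on $\omega$. We have not determined whether feasibility alone forces $\omega(r)=O(r^\alpha)$ for some $\alpha>0$. Positive definiteness of $R$ is used throughout, and singular control weights remain untreated.
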